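# Quadratic Expansions of Convex Functions of Probability Laws and Spectral Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of a square-integrable random vector in $\mathbb R^d$, on an atomless probability space, is *symmetric* if it depends only on the law of that vector. Such functions are the lifts of functions on the Wasserstein space. We prove a version of Alexandrov's theorem for them: every continuous convex symmetric function has a quadratic expansion, in the Gâteaux sense, at a dense set of random vectors with bounded densities. No separability is assumed, so the directions include noise independent of the base point. We give a formula for the Hessian and extend both results to the associated spectral functions on tracial von Neumann algebras without minimal projections. We also prove a version of Jensen's lemma. It yields a theorem on sums for the quadratic Wasserstein distance, and a comparison principle for bounded viscosity solutions of lifted second-order equations that satisfy a Lipschitz structure condition and whose volatilities range over a compact family.

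## 1 Introduction

This paper concerns the second-order behaviour of convex functions $f$ on $L^2(\Omega;\mathbb R^d)$ that are *symmetric*:

$$f(X)=f(Y)\quad\text{whenever } X \text{ and } Y \text{ have the same law.}$$

When $\Omega$ consists of $n$ equally likely points and $d=1$, these are the permutation invariant functions on $\mathbb R^n$. Each of them defines a spectral function $f\circ\lambda$ on the symmetric matrices. Lewis and Sendov [15] proved that $f$ and $f\circ\lambda$ have quadratic expansions at corresponding points, and they computed the Hessian. For convex $f$, Alexandrov's theorem [2] guarantees that such points exist.

We treat the case of an atomless $\Omega$. A symmetric function is then a function on the Wasserstein space $\mathcal P_2(\mathbb R^d)$, and the matrices become operators that may have continuous spectrum. The first-order theory is well developed [9], [12], [13]. Second derivatives are central to mean field control, and their form is known for smooth functions [8]. The question here is whether a merely convex function has any.

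On a Hilbert space this question goes back to Borwein and Noll [6]. The "almost everywhere" statement is false [17]. Wang [21] recently proved that every continuous convex function on a *separable* Hilbert space has a directional quadratic expansion on a dense set. On nonseparable spaces there may be no such point (Example 6.1).

The separable theorem does not by itself give a second derivative on the Wasserstein space. The point $X$ that it provides may generate the whole $\sigma$-field, and nothing is then known about $f(X+tN)$ for a noise $N$ independent of $X$. The expansion can fail in that direction (Example 6.2). Yet this is the direction that describes independent diffusion of the particles.

Our main result, Theorem 4.1, covers all directions. In terms of measures it says the following. If $f$ is continuous, convex and symmetric, then for a dense set of measures $\mu$ with bounded densities,

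$$
\begin{aligned}
f\big((x+th)_\#\pi\big)=f(\mu)&+t\int\nabla\varphi(x)\cdot h\,d\pi\\
&+\frac{t^2}{2}\Big(\int\nabla^2\varphi(x)[h,h]\,d\pi+\langle K\bar h,\bar h\rangle_{L^2(\mu)}\Big)+o(t^2)
\end{aligned}
$$

for *every* $\pi\in\mathcal P_2(\mathbb R^d\times\mathbb R^d)$ with first marginal $\mu$. Here $\bar h(x)$ is the conditional mean of $h$ given $x$, the function $\varphi$ is convex with Lipschitz gradient, and $K$ is a bounded operator. For $d\ge2$, every continuous real-valued displacement convex function on $\mathcal P_2(\mathbb R^d)$ has a convex lift [9], so the theorem applies to all of these.

Theorem 4.2 places such points near a supremum, as Jensen's lemma [14] does in finite dimensions. Section 5 derives the Lewis–Sendov formula for absolutely continuous spectrum. Section 7 gives an analogue of the Crandall–Ishii theorem on sums [10] and a comparison principle that needs neither convexity of the Hamiltonian nor nondegenerate noise.

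The proofs do not use [21]. The idea of repeatedly making an almost optimal improvement comes from Preiss [19], and Lemma 4.3 adapts the variational principle of Borwein and Preiss [7]. The improvement step is modelled on Hopf's barrier argument. Monotone couplings preserve densities here for the same reason as in the theory of Wasserstein barycenters [1]. The main work is to keep a density bound through the whole second-order construction.

## 2 Notation and definitions

Let $(\Omega,\mathbb P)$ be an atomless probability space and $\mathcal H=L^2(\Omega;\mathbb R^d)$, with inner product $\langle X,Y\rangle=\mathbb E[X\cdot Y]$. The subspace of $\sigma(X)$-measurable vectors is denoted by $\mathcal H_X$. It is separable, and the Lipschitz functions of $X$ are dense in it. Densities are taken with respect to Lebesgue measure. If $X$ has a density, then $\sigma(X)$ is atomless. For an operator $A$ we write $A[H,H]=\langle AH,H\rangle$.

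We write $X\sim Y$ for equality in law, and $W(X,Y)$ for the quadratic Wasserstein distance between the laws. Three standard facts will be used.

**(T1)** $\inf_{Z'\sim Z}\|Y-Z'\|=W(Y,Z)$. Hence $\sup_{Z'\sim Z}\langle Y,Z'\rangle$ depends only on the two laws.

**(T2)** If $\|Y-Z\|=W(Y,Z)$, then $Z\in\partial\psi(Y)$ almost surely for some proper lower semicontinuous convex function $\psi$ on $\mathbb R^d$.

**(T3)** If $Y$ has a density, the extrema in (T1) are attained at $Z'=\nabla\psi(Y)$ for a convex $\psi$. We call $Z'$ the *rearrangement of $Z$ along $Y$*.

The first is clear when $Y$ takes finitely many values and follows in general by approximation. The other two are the theorems of Knott–Smith and Brenier [20, Theorem 2.12].

A symmetric function may be evaluated at random vectors on any probability space. Its convexity and continuity do not depend on which atomless space is used.

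**Definition 2.1** *A function $g$ on a Hilbert space has a **quadratic expansion** at $X$ if there are a vector $\nabla g(X)$ and a bounded self-adjoint operator $\nabla^2g(X)$ such that, for each $H$,*

$$g(X+tH)=g(X)+t\langle\nabla g(X),H\rangle+\frac{t^2}{2}\nabla^2g(X)[H,H]+o(t^2).$$

For convex functions on $\mathbb R^n$ this is the weak quadratic expansion of [15]. In our setting one cannot ask for a remainder $o(\|H\|^2)$; see Example 6.3.

**Definition 2.2** *Let $g$ be continuous and convex, and let $M>0$. We write $X\in S_M(g)$ if, for some vector $p$,*

$$R_g(X;H):=g(X+H)-g(X)-\langle p,H\rangle\le\frac M2\|H\|^2\quad\text{for all }H.$$

In that case $p=\nabla g(X)$ is the Fréchet gradient, and $R_g(X;\cdot)$ is convex and nonnegative. We use the notation $R_g$ for any function at a point of differentiability. If $G$ is convex and differentiable, then $S_M(g+G)\subset S_M(g)$.

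**Note 2.3** In local questions we may assume that a continuous convex symmetric function $f$ is Lipschitz. Indeed, for large $L$ the function $\inf_Z\{f(Z)+L\|\cdot-Z\|\}$ agrees with $f$ near a given point. It is convex and Lipschitz, and it is symmetric by (T1).

## 3 Supporting results

In this section we determine the Hessian at a point with a density. The first lemma does not involve symmetry.

**Lemma 3.1** *Let $g$ be continuous and convex.*

(i) *If $X\in S_M(g)$, then $R_g(X;\cdot)$ is $2Mt$-Lipschitz on the ball of radius $t$ about $0$.*

(ii) *If $X_k\in S_{M_k}(g)$, $X_k\to X$ and $M_k\to M>0$, then $X\in S_M(g)$ and $\nabla g(X_k)\to\nabla g(X)$ in norm.*

**Proof.** On the ball of radius $2t$ the convex function $R_g(X;\cdot)$ takes values in $[0,2Mt^2]$, which gives (i). In (ii) the gradients are bounded, and any weak cluster point $p$ satisfies Definition 2.2 at $X$. The vector $\nabla g(X_k)-\nabla g(X)$ is a subgradient of $R_g(X;\cdot)$ at $X_k-X$, so it tends to zero by (i). ■

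By (i), the quotients $R_g(X;tH)/t^2$ are uniformly Lipschitz in $H$ on bounded sets. An expansion at $X\in S_M(g)$ therefore only needs to be checked on a dense set of directions, and it then holds uniformly on compact sets of directions.

Versions of the next lemma for functions with a Lipschitz gradient appear in [8] and [9]. We need it at a single point.

**Lemma 3.2** *Let $f$ be continuous, convex and symmetric, and let $X\in S_M(f)$. Then $\nabla f(X)=\nabla\varphi(X)$ for a convex function $\varphi:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradient.*

**Proof.** Put $p=\nabla f(X)$. Taking conjugates in Definition 2.2 gives

$$f^*(q)\ge f^*(p)+\langle q-p,X\rangle+\frac1{2M}\|q-p\|^2.$$

The function $f^*$ is symmetric by (T1). If $q\sim p$, then $\frac12\|q-p\|^2=-\langle q-p,p\rangle$, and hence $\langle q-p,X-p/M\rangle\le0$. By (T1) and (T2), $X-p/M\in\partial\psi(p)$ almost surely for a convex $\psi$. Let $\varphi$ be the conjugate of the strongly convex function $\psi+|\cdot|^2/(2M)$. ■

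**Lemma 3.3** *Let $X$ and $H$ be square-integrable random vectors, where $X$ has a density, and put $\bar H=\mathbb E[H\mid X]$. Then*

$$W(X+tH,\,X+t\bar H)=o(t).$$

**Proof.** Suppose first that $H$ takes finitely many values $h_j$, and let $\rho_j$ be the density of $X$ on the event $\{H=h_j\}$. The laws of $X+sH$ solve the continuity equation with velocity $\mathbb E[H\mid X+sH]$. The $L^2$ norm of such a velocity bounds the metric speed [3, Theorem 8.3.1], so

$$W(X+tH,X)\le\int_0^t\left(\int\frac{|\sum_jh_j\rho_j(x-sh_j)|^2}{\sum_j\rho_j(x-sh_j)}\,dx\right)^{1/2}ds.$$

The function $(r_j)\mapsto|\sum h_jr_j|^2/\sum r_j$ is Lipschitz on the nonnegative orthant, and translation is continuous in $L^1$. Thus the inner integral tends to $\|\bar H\|^2$ as $s\to0$, and

$$\limsup_{t\downarrow0}W(X+tH,X)/t\le\|\bar H\|.$$

Both sides are $1$-Lipschitz in $H$, so this holds for every $H$. For $H_0=H-\bar H$ it gives $W(X+tH_0,X)=o(t)$.

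Now let $h$ be Lipschitz and $D_t=\mathrm{id}+th$. Then $W(D_t(X+tH_0),D_t(X))=o(t)$, while

$$D_t(X+tH_0)=X+th(X)+tH_0+O(t^2)$$

in $L^2$. Therefore $\limsup W(X+tH,X+t\bar H)/t\le2\|\bar H-h(X)\|$, which can be made arbitrarily small. ■

**Theorem 3.4** *Let $f$ be continuous, convex and symmetric, and let $X$ have a density. If the restriction of $f$ to $\mathcal H_X$ has a quadratic expansion at $X$, then so does $f$, and*

$$
\begin{aligned}
\nabla f(X)&=\nabla\varphi(X),\\
\nabla^2f(X)[H,H]&=\mathbb E\,\nabla^2\varphi(X)[H,H]+K[\bar H,\bar H].
\end{aligned}\tag{1}
$$

*Here $\varphi$ is convex with Lipschitz gradient, $K$ is a bounded self-adjoint operator on $\mathcal H_X$, and $\bar H=\mathbb E[H\mid X]$.*

**Proof.** By Note 2.3 we may take $f$ Lipschitz. The closed convex sets

$$\{H\in\mathcal H_X: R_f(X;tH)\le nt^2\text{ for all }t\in\mathbb R\},\qquad n=1,2,\dots,$$

cover $\mathcal H_X$ and are invariant under $H\mapsto-H$. By Baire's theorem one of them contains a ball about $0$, as in [6]. So $X\in S_M(f|_{\mathcal H_X})$ for some $M$. Apply Lemma 3.2 in $\mathcal H_X$ to obtain $\varphi$, and define the symmetric function

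$$r(Z)=f(Z)-f(X)-\mathbb E\varphi(Z)+\mathbb E\varphi(X).$$

By Lemma 3.1(i), applied to $f$ and to $\mathbb E\varphi$, the function $r$ is $4Mt$-Lipschitz on the ball of radius $t$ about $X$ in $\mathcal H_X$. Using (T1) twice to realize two given laws in the ball of radius $5t$, we obtain

$$|r(Z)-r(Z')|\le20Mt\,W(Z,Z')\quad\text{if } W(Z,X)\le t\text{ and }W(Z',X)\le t.\tag{2}$$

This is a statement about laws, so it holds on any probability space.

Since $X$ has a density, $\nabla\varphi$ is almost surely differentiable at $X$ by Rademacher's theorem. Dominated convergence shows that $\mathbb E\varphi$ has a quadratic expansion at $X$ on all of $\mathcal H$, with Hessian $\mathbb E\nabla^2\varphi(X)[H,H]$. Hence $r|_{\mathcal H_X}$ has a quadratic expansion with gradient zero. Call its Hessian $K$. By (2) and Lemma 3.3,

$$r(X+tH)=r(X+t\bar H)+o(t^2)=\tfrac12t^2K[\bar H,\bar H]+o(t^2).\qquad■$$

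## 4 Quadratic expansion of convex symmetric functions

We now state the two main results.

**Theorem 4.1 (Quadratic Expansion)** *Let $f:\mathcal H\to\mathbb R$ be continuous, convex and symmetric. Then there is a dense set of points $X\in\mathcal H$ that have a bounded density and at which $f$ has a quadratic expansion of the form* (1).

**Theorem 4.2 (Jensen's Lemma)** *Let $f$ be as above, let $M>0$ and $Y_0\in\mathcal H$, and suppose that*

$$w=f-\frac M2\|\cdot\|^2+\langle Y_0,\cdot\rangle$$

*is bounded above. For every $\varepsilon>0$ there is a point $X\in S_{M+\varepsilon}(f)$ with a bounded density such that $w(X)>\sup w-\varepsilon$ and $f$ has a quadratic expansion at $X$. Consequently,*

$$\|\nabla w(X)\|^2\le2M\varepsilon\quad\text{and}\quad\nabla^2w(X)\le\varepsilon I.$$

We control densities through a pointwise comparison of increments. For $U\in\mathcal H$ put $\Delta U(\omega,\omega')=U(\omega)-U(\omega')$, and let

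$$|U|_Y=\inf\{c>0:\ |\Delta U|\le c|\Delta Y|\ \text{ almost everywhere on }\Omega\times\Omega\}.$$

This is a seminorm in $U$, possibly infinite. It has the following properties.

**(P1)** $|U|_{Y'}\le|U|_Y\,|Y|_{Y'}$ when both factors are finite. If $Y_k\to Y$ in $\mathcal H$, then $|U|_Y\le\liminf|U|_{Y_k}$.

**(P2)** If $\Delta Y\cdot\Delta Z\ge0$ almost everywhere, then $|Y|_{Y+Z}\le1$ and $|Z|_{Y+Z}\le1$.

**(P3)** If $U$ has a bounded density and $|U|_Y<\infty$, then $Y$ has a bounded density.

**(P4)** If $X\in S_M(f)$ and $Y=MX-\nabla f(X)$, then $\Delta Y\cdot\Delta X\ge0$ almost everywhere and $|Y|_X\le M$.

The first two are immediate. For (P3), on the event that $Y$ lies in a ball of radius $t$, the vector $U$ lies almost surely in a ball of radius $2t|U|_Y$. That event therefore has probability at most a constant times $t^d$. Property (P4) follows from Lemma 3.2, since $\frac M2|\cdot|^2-\varphi$ is convex with $M$-Lipschitz gradient.

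The next lemma produces a maximum while changing the linear part of a function in a way that respects these comparisons.

**Lemma 4.3** *Let $Y\in\mathcal H$ have a bounded density, and let $w:\mathcal H\to\mathbb R$ be continuous and bounded above. Let $\kappa,\zeta>0$ and $0<\theta<1/4$, and put $D=\{w\ge\sup w-\zeta\}$. Suppose a continuous map $\ell:D\to\mathcal H$ satisfies, for some constant $c$,*

$$|\ell(Z)|_Y\le\theta,\qquad|\ell(Z)-\ell(Z')|_Y\le c\|Z-Z'\|\qquad(Z,Z'\in D),$$

*and*

$$w(Z')\ge w(Z)+\langle Y+\ell(Z),Z'-Z\rangle\qquad(Z\in D,\ Z'\sim Z).\tag{3}$$

*Then there are $X'\in D$ and $C\in\mathcal H$ such that $X'$ maximizes $w-\frac\kappa2\|\cdot-C\|^2$, and $Y'=Y+\ell(X')+\kappa C$ satisfies $|Y|_{Y'}\le(1-4\theta)^{-1}$.*

**Proof.** Decrease $\zeta$ so that $5c\sqrt{\zeta/\kappa}\le\theta$. Put $\kappa_j=2^{-j}\kappa$, $\zeta_j=8^{-j}\zeta$ and $w_0=w$. At step $j\ge1$ choose $U_j$ with $w_{j-1}(U_j)\ge\sup w_{j-1}-\zeta_j$, and put

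$$Y_j=Y+\ell(U_j)+\sum_{i<j}\kappa_iZ_i.$$

Let $Z_j$ be the rearrangement of $U_j$ along $Y_j$, and put $w_j=w_{j-1}-\frac{\kappa_j}2\|\cdot-Z_j\|^2$. We check inductively that $U_j\in D$ and that $Y_j$ has a density, so that these definitions make sense.

By (3) and $\|Z_j\|=\|U_j\|$,

$$w_{j-1}(Z_j)-w_{j-1}(U_j)\ge\langle Y_j,Z_j-U_j\rangle\ge0.$$

Thus $\sup w_j\ge w_j(Z_j)\ge\sup w_{j-1}-\zeta_j$. Since $w\ge w_j$, it follows that $Z_j$ and $U_{j+1}$ lie in $D$. It also follows that any $Z$ with $w_j(Z)\ge\sup w_j-\zeta_{j+1}$ satisfies $\frac{\kappa_j}2\|Z-Z_j\|^2\le2\zeta_j$, that is,

$$\|Z-Z_j\|\le2^{1-j}\sqrt{\zeta/\kappa}.\tag{4}$$

This applies to $U_{j+1}$ and to $Z_{j+1}$. Hence the partial sums of $\sum_{j\ge2}\|U_{j+1}-U_j\|$ are at most $5\sqrt{\zeta/\kappa}$. By (P2),

$$|\Delta Y_{j+1}|\ge|\Delta Y_j|-|\ell(U_{j+1})-\ell(U_j)|_Y\,|\Delta Y|.$$

We start from $|\Delta Y_1|\ge(1-\theta)|\Delta Y|$. The first step loses at most $2\theta|\Delta Y|$, and all later steps together lose at most $\theta|\Delta Y|$. So $|\Delta Y_{j+1}|\ge(1-4\theta)|\Delta Y|$, and (P3) completes the induction.

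By (4), the sequences $Z_j$ and $U_j$ have a common limit $X'\in D$. Put $C=\sum2^{-j}Z_j$. The functions $w_j$ decrease, uniformly on bounded sets, to a function $w_\infty$ that differs from $w-\frac\kappa2\|\cdot-C\|^2$ by a constant. For every $Z$,

$$w_\infty(Z)\le w_{j-1}(Z_j)+\zeta_j\longrightarrow w_\infty(X').$$

Finally $Y_j\to Y'$, and (P1) gives the bound on $|Y|_{Y'}$. ■

Fix a vector $\xi$ with a bounded density. In the following definitions and in Lemma 4.4 we restrict $f$ to $\mathcal H_\xi$. All the preceding results apply in this space.

Let $\mathcal L=\{U\in\mathcal H_\xi:|U|_\xi<\infty\}$, a dense subspace. Let $\mathcal G$ be the set of finite sums of functions $g(\langle e,\cdot\rangle)$, where $e\in\mathcal L$ and $g\in C^2(\mathbb R)$ is convex with $g''$ bounded. A **contact** is a triple $(X,M,G)$ with

$$G\in\mathcal G\quad\text{and}\quad X\in S_M(f+G).$$

Its **vertex** is $Y=MX-\nabla f(X)$.

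A contact bounds the second-order quotients of $f$ from above by $MI-\nabla^2G(X)$. We show that if this bound is not exact, it can be improved by a definite amount at a comparatively small cost in $M$.

**Lemma 4.4** *Given $M,\delta,L>0$, there is $\gamma>0$ with the following property. Let $(X,M,G)$ be a contact whose vertex satisfies $|\xi|_Y<b<\infty$. Suppose that, for a unit vector $e\in\mathcal L$,*

$$\liminf_{t\downarrow0}R_{f+G}(X;te)/t^2<M/2-\delta.$$

*Then there are contacts $(X',M',G+G')$, with $X'$ arbitrarily close to $X$, $M'\ge M$ and $G'\in\mathcal G$, whose vertices satisfy $|\xi|_{Y'}<b$ and for which*

$$\nabla^2G'(X')[e,e]\ge\max\{\gamma,\ L(M'-M)\}.$$

**Proof.** The hypothesis forces $\delta<M/2$. Put

$$a=\frac\delta{12M},\qquad\Gamma=\frac4{a^2},\qquad\Lambda=\frac{96L}{a^4},\qquad\gamma=\frac{\Lambda a^2\delta}{16}\exp(-\Lambda).$$

Choose $\theta\in(0,1/4)$ with $|\xi|_Y<(1-4\theta)b$.

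*Step 1: the barrier.* The function

$$w(Z)=R_{f+G}(X;Z-X)-\frac M2\|Z-X\|^2$$

is nonpositive and vanishes at $X$. Choose a small $t>0$ such that $Z_*=X+te$ satisfies $w(Z_*)\le-\delta t^2$. Arbitrarily small choices are possible. By Lemma 3.1, $w$ is $6Mt$-Lipschitz within distance $2t$ of $X$, so

$$w(Z)\le-\delta t^2/2\quad\text{if }\|Z-Z_*\|\le at.\tag{5}$$

Define

$$q(Z)=\frac\Gamma2\|Z-Z_*\|^2-\frac{\Gamma-1}2\langle Z-Z_*,e\rangle^2,\qquad V(s)=\sup(w-sq)\quad(s\ge0).$$

The function $V$ is convex and nonincreasing, with $V(0)=0$ and $V(s)\ge-sq(X)=-st^2/2$. Its derivative therefore lies in $[-t^2/2,0]$, and its pointwise second derivative has integral at most $t^2/2$.

The integral of $t^2/(\Lambda s)$ over the interval $\frac\delta2\exp(-\Lambda)<s<\frac\delta2$ is $t^2$. So this interval contains a point $s$ at which $V$ has a second-order expansion with $V''(s)<t^2/(\Lambda s)$. Put

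$$q_0=-V'(s)\in[0,t^2/2],\qquad\beta=\frac{\Lambda s}{2t^2}.$$

For some $\rho\in(0,\theta s/2]$ we have

$$V(s-\sigma)\le V(s)+\sigma q_0+\frac{\sigma^2}{4\beta}\qquad(|\sigma|\le2\rho).\tag{6}$$

Let $\chi(r)=(\rho^2/\beta)\big(\sqrt{1+(\beta r/\rho)^2}-1\big)$. Then $\chi(0)=\chi'(0)=0$, $|\chi'|\le\rho$ and $0<\chi''\le\beta=\chi''(0)$. These properties imply $r\chi'(r)-\chi'(r)^2/(2\beta)\ge\chi(r)$. Combining $w(Z)-(s-\sigma)q(Z)\le V(s-\sigma)$ with (6), for $\sigma=2\chi'(q(Z)-q_0)$, gives

$$w-sq+2\chi(q-q_0)\le V(s).$$

Consequently the function

$$w_1=w-sq+\chi(q-q_0)$$

has supremum $V(s)$. On the set $D=\{w_1\ge V(s)-\zeta\}$ we have $\chi(q-q_0)\le\zeta$ and $w\ge-\delta t^2/4-2\zeta$. Fix $\zeta>0$ so small that

$$q\le t^2,\qquad\chi''(q-q_0)\ge\beta/2,\qquad w>-\delta t^2/2\qquad\text{on }D.\tag{7}$$

Let $Z\in D$. By (5), $\|Z-Z_*\|>at$. Since $q(Z)\le t^2$, we have $\|Z-Z_*\|^2\le2t^2$, and the component of $Z-Z_*$ orthogonal to $e$ has squared norm at most $a^2t^2/2$. Hence

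$$\|Z-X\|\le3t,\qquad\langle\nabla q(Z),e\rangle^2=\langle Z-Z_*,e\rangle^2>a^2t^2/2.\tag{8}$$

*Step 2: a maximum with a controlled vertex.* Write $s(Z)=s-\chi'(q(Z)-q_0)$, which lies in $(0,2s)$. Also write

$$\nabla q(Z)=\Gamma Z-\Gamma X-c(Z)e,\qquad c(Z)=\Gamma t+(\Gamma-1)\langle Z-Z_*,e\rangle.$$

Convexity of $G$ and $\chi$, together with $\nabla^2q\le\Gamma I$, gives for all $Z,Z'$

$$
\begin{aligned}
w_1(Z')-w_1(Z)\ge{}&f(Z')-f(Z)-\frac{M+\Gamma s(Z)}2\big(\|Z'\|^2-\|Z\|^2\big)\\
&+\langle Y^\sharp+\ell(Z),Z'-Z\rangle,
\end{aligned}\tag{9}
$$

where

$$Y^\sharp=Y+s\Gamma X,\qquad\ell(Z)=(s(Z)-s)\Gamma X+s(Z)c(Z)e+\nabla G(Z)-\nabla G(X).$$

For $Z'\sim Z$, inequality (9) reduces to (3) for $w_1$ and $Y^\sharp$.

By (P4) and (P2), $|\xi|_{Y^\sharp}\le|\xi|_Y<b$ and $|s\Gamma X|_{Y^\sharp}\le1$. In particular $Y^\sharp$ has a bounded density. In the seminorm $|\cdot|_{Y^\sharp}$, the first term of $\ell$ is at most $\rho/s\le\theta/2$. The remaining terms lie in a fixed finite-dimensional subspace of $\mathcal L$. By (8) and $s(Z)\le\delta$, they are $O(t)$ on $D$, with a constant independent of $t$ and $s$. So $|\ell|_{Y^\sharp}\le\theta$ on $D$ if $t$ was chosen small enough. The scalar coefficients in $\ell$ are Lipschitz on the bounded set $D$.

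Lemma 4.3 now applies with $\kappa=s\Gamma/2$. It gives a maximizer $X'\in D$ of $w_1-\frac\kappa2\|\cdot-C\|^2$. The vector $Y_1=Y^\sharp+\ell(X')+\kappa C$ satisfies

$$|\xi|_{Y_1}\le|\xi|_Y/(1-4\theta)<b.$$

Put $M_1=M+\Gamma s(X')+\kappa$. By (9) with $Z=X'$, the point $X'$ also maximizes $f-\frac{M_1}2\|\cdot\|^2+\langle Y_1,\cdot\rangle$. Thus $X'\in S_{M_1}(f)$ and $Y_1=M_1X'-\nabla f(X')$.

Let $M'=M+3s\Gamma\ge M_1$. By (P4) and (P2), the vector

$$Y'=M'X'-\nabla f(X')=Y_1+(M'-M_1)X'$$

also satisfies $|\xi|_{Y'}<b$.

*Step 3: the gain.* Put $v=\nabla q(X')$, $r_0=q(X')-q_0$ and

$$g(r)=\chi(r_0+r)-\chi(r_0)-\chi'(r_0)r.$$

Since $0\le R_q(X';H)\le\frac\Gamma2\|H\|^2$ and $|\chi'|\le s$,

$$R_{\chi(q-q_0)}(X';H)\ge g(\langle v,H\rangle)-\frac{s\Gamma}2\|H\|^2.$$

The maximality of $X'$ therefore yields

$$R_{f+G}(X';H)+g(\langle v,H\rangle)\le\frac{M+\kappa+2s\Gamma}2\|H\|^2.$$

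As $|g'(r)|\le\beta|r|$, any $\tilde v\in\mathcal L$ close enough to $v$ satisfies

$$|g(\langle\tilde v,H\rangle)-g(\langle v,H\rangle)|\le\frac\kappa2\|H\|^2\quad\text{for all }H.$$

By (8) we may also require $\langle\tilde v,e\rangle^2>a^2t^2/2$. With $G'=g(\langle\tilde v,\cdot-X'\rangle)$, the triple $(X',M',G+G')$ is a contact. By (7),

$$\nabla^2G'(X')[e,e]\ge\frac\beta2\cdot\frac{a^2t^2}2=\frac{\Lambda a^2s}8.$$

The last number equals $L(M'-M)$ and is at least $\gamma$. ■

**Proof of Theorem 4.2.** *The first contact.* Vectors with bounded densities are dense in $\mathcal H$. To see this, approximate by a finitely valued vector, and on each of its level sets add a vector that is uniformly distributed on a small cube.

Choose $\kappa\in(0,\varepsilon/2)$ small, and then $\xi$ with a bounded density close to $Y_0$, so that

$$\tilde w=f-\frac{M+\kappa}2\|\cdot\|^2+\langle\xi,\cdot\rangle$$

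satisfies $\tilde w\le w+\varepsilon/3$ and $\sup\tilde w>\sup w-\varepsilon/3$. This is possible because $\tilde w\le w+\|\xi-Y_0\|^2/(2\kappa)$. By (T3), the supremum of $\tilde w$ is unchanged on restriction to $\mathcal H_\xi$. We work in $\mathcal H_\xi$ until the last part of the proof.

Apply Lemma 4.3 to $\tilde w$ with $Y=\xi$, $\ell=0$ and $\zeta=\varepsilon/3$. We obtain a contact $(X_1,M_1,G_1)$ with vertex $Y_1$, where

$$G_1=0,\qquad M_1=M+2\kappa,\qquad|\xi|_{Y_1}<\infty,\qquad w(X_1)>\sup w-\varepsilon.$$

Fix $b_1>|\xi|_{Y_1}$ and an open ball $B_1$ about $X_1$ on which $w>\sup w-\varepsilon$. Fix $\eta\in(0,1/4]$ with $(1+4\eta)M_1<M+\varepsilon$.

*The iteration.* Choose unit vectors $e_j\in\mathcal L$, $j\ge1$, that are dense in the unit sphere, and put

$$T_G(Z)=\sum_j2^{-j}\nabla^2G(Z)[e_j,e_j].$$

For $G\in\mathcal G$ this function is continuous and nonnegative. At any contact $(Z,M',G)$ we have $\nabla^2G(Z)\le M'I$ because $f$ is convex, and so $T_G(Z)\le M'$.

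Suppose we have a contact $(X_k,M_k,G_k)$ with vertex $Y_k$, an open ball $B_k$ about $X_k$, and a number $b_k>|\xi|_{Y_k}$. A *move at stage $k$* is a contact $(X',M',G_k+G')$ with $G'\in\mathcal G$ and vertex $Y'$ such that

$$X'\in B_k,\qquad|\xi|_{Y'}<b_k,\qquad0\le M'-M_k\le\eta T_{G'}(X').$$

Its *gain* is $T_{G'}(X')$. The current contact is a move with gain zero. Every gain is at most $2M_k$, since $T_{G'}(X')\le M'\le M_k+\eta T_{G'}(X')$.

Let $(X_{k+1},M_{k+1},G_{k+1})$ be a move whose gain $\gamma_k$ is at least half the supremum of all gains at stage $k$. Choose $b_{k+1}$ strictly between $|\xi|_{Y_{k+1}}$ and $b_k$. Choose an open ball $B_{k+1}$ about $X_{k+1}$, with radius at most $2^{-k}$ and closure contained in $B_k$, on which $T_{G_{k+1}-G_k}\ge\gamma_k/2$. Then

$$\frac12\sum_{k<n}\gamma_k\le T_{G_n}(X_n)\le M_n\le M_1+\eta\sum_{k<n}\gamma_k.$$

Hence $\sum\gamma_k\le4M_1$, and $M_k$ increases to a limit $M_\infty<M+\varepsilon$. The points $X_k$ converge to a point $X$ that lies in every $B_k$.

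By Lemma 3.1(ii), the triple $(X,M_\infty,G_k)$ is a contact for each $k$. These contacts have the common vertex $Y=\lim Y_k$, and (P1) gives $|\xi|_Y\le b_{k+1}<b_k$.

*The expansion.* The operators $\nabla^2G_k(X)$ increase and are bounded by $M_\infty I$. Let $Q$ be their strong limit and put $A=M_\infty I-Q$. The contact inequalities give

$$\limsup_{t\downarrow0}R_f(X;tH)/t^2\le\tfrac12A[H,H]\qquad(H\in\mathcal H_\xi).$$

Suppose that, for some $j$ and some $\delta>0$,

$$\liminf_{t\downarrow0}R_f(X;te_j)/t^2<\tfrac12A[e_j,e_j]-\delta.$$

Since $\nabla^2G_k(X)\le Q$, Lemma 4.4 then applies to each contact $(X,M_\infty,G_k)$, with $e=e_j$, $b=b_k$ and $L=2^{j+1}/\eta$. The constant $\gamma$ does not depend on $k$. We obtain a contact $(X',M',G_k+G')$ with $X'\in B_k$, $|\xi|_{Y'}<b_k$ and

$$T_{G'}(X')\ge2^{-j}\gamma,\qquad0\le M'-M_\infty\le\frac\eta2T_{G'}(X').$$

For large $k$ we have $M_\infty-M_k\le\frac\eta22^{-j}\gamma$, so this contact is a move at stage $k$. Then $\gamma_k\ge2^{-j-1}\gamma$ for all large $k$, which contradicts $\sum\gamma_k<\infty$.

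Thus $R_f(X;te_j)/t^2\to\frac12A[e_j,e_j]$ as $t\downarrow0$, for every $j$. By Lemma 3.1(i), $f|_{\mathcal H_\xi}$ has a quadratic expansion at $X$.

*Return to $\mathcal H$.* By (P3) and (P4), both $Y$ and $X$ have bounded densities. Since $\mathcal H_X\subset\mathcal H_\xi$, Theorem 3.4 gives a quadratic expansion on all of $\mathcal H$. The point $X$ maximizes $f-\frac{M_\infty}2\|\cdot\|^2+\langle Y,\cdot\rangle$ on $\mathcal H_\xi$, and by (T3) also on $\mathcal H$. So $X\in S_{M+\varepsilon}(f)$, which gives $\nabla^2w(X)\le\varepsilon I$. Finally, convexity of $f$ gives

$$\sup w\ge w\big(X+\nabla w(X)/M\big)\ge w(X)+\frac1{2M}\|\nabla w(X)\|^2.\qquad■$$

**Proof of Theorem 4.1.** Fix $X_0$. By Note 2.3 we may assume that $f$ is $L$-Lipschitz. Apply Theorem 4.2 with $Y_0=MX_0$ and $\varepsilon=1$. The resulting point satisfies

$$\frac M2\|X-X_0\|^2<L\|X-X_0\|+1,$$

so it tends to $X_0$ as $M\to\infty$. Formula (1) follows from Theorem 3.4. ■

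## 5 Spectral functions

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let $\mathcal S$ be the self-adjoint part of $L^2(\mathcal M,\tau)$, which need not be separable. For $A\in\mathcal S$, let $\lambda(A)\in L^2(0,1)$ be the nonincreasing function whose law is the spectral distribution of $A$. A symmetric function $f$, with $d=1$, defines the spectral function $f\circ\lambda$ on $\mathcal S$.

For $H\in\mathcal S$, let $\bar H$ be the orthogonal projection of $H$ onto the functions of $A$. We identify $h(A)$ with $h(\lambda(A))$. Let $m_H$ be the positive symmetric measure on $\mathbb R^2$ determined by

$$m_H(I\times J)=\tau\big(1_I(A)\,H\,1_J(A)\,H\big).$$

**Theorem 5.1** *Let $f$ be continuous, convex and symmetric on $L^2(0,1)$, and let the spectral distribution of $A\in\mathcal S$ have a density. Then $f$ has a quadratic expansion at $\lambda(A)$ if and only if $f\circ\lambda$ has one at $A$. In this case, with $\varphi$ and $K$ as in Theorem 3.4,*

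$$
\begin{aligned}
\nabla(f\circ\lambda)(A)&=\varphi'(A),\\
\nabla^2(f\circ\lambda)(A)[H,H]&=K[\bar H,\bar H]+\iint\frac{\varphi'(x)-\varphi'(y)}{x-y}\,dm_H(x,y),
\end{aligned}
$$

*where the quotient means $\varphi''(x)$ on the diagonal. If $\mathcal M$ has no minimal projections, the points $A$ with bounded spectral density at which this expansion holds are dense in $\mathcal S$.*

**Proof.** An expansion of $f\circ\lambda$, restricted to the functions of $A$, gives one of $f$ by Theorem 3.4. For the converse, write $f=\mathbb E\varphi+r+\mathrm{const}$ near $\lambda(A)$, as in the proof of that theorem. We treat the two terms separately.

For $A_1,A_2\in\mathcal S$, left multiplication by $A_1$ and right multiplication by $A_2$ have commuting spectral measures on $L^2(\mathcal M,\tau)$. Their joint distribution in the vector $1$ is a coupling of the two spectral distributions, with quadratic cost $\|A_1-A_2\|^2$. In particular, $\lambda$ is nonexpansive.

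Take $A_1=A$ and $A_2=A+tH$, call this coupling $\pi_t$, and let $m_t$ be the joint spectral measure in the vector $H$. The difference of the two multiplications sends $1$ to $tH$, so $(y-x)^2\pi_t=t^2m_t$. Therefore

$$\tau\varphi(A+tH)-\tau\varphi(A)-t\,\tau(\varphi'(A)H)=t^2\int k\,dm_t,$$

where

$$k(x,y)=\frac{\varphi(y)-\varphi(x)-\varphi'(x)(y-x)}{(y-x)^2},\qquad k(x,x)=\frac{\varphi''(x)}2.$$

For bounded Lipschitz $h$, the operators $h(A+tH)$ converge to $h(A)$ boundedly and in $L^2$, and hence strongly. Thus $m_t\to m_H$ weakly. All these measures have the same first marginal, which is absolutely continuous.

The bounded function $k$ is continuous in $y$ for almost every $x$. By the Scorza-Dragoni theorem it is jointly continuous on $E\times\mathbb R$, for closed sets $E$ carrying as much of the first marginal as we wish. Extending $k$ from these sets to bounded continuous functions shows that $\int k\,dm_t\to\int k\,dm_H$. Since $m_H$ is symmetric and $k(x,y)+k(y,x)$ is the divided difference of $\varphi'$, we obtain the integral term in the Hessian.

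For the term $r\circ\lambda$, inequality (2) shows that it suffices to prove

$$W\big(\lambda(A+tH),\lambda(A+t\bar H)\big)=o(t).\tag{10}$$

As $\lambda$ is nonexpansive, it is enough to do so for a dense set of $H$. An element of $\mathcal S$ orthogonal to every $i[A,B]$, with $B=B^*\in\mathcal M$, commutes with $A$. So we may take $H=H_0+i[A,B]$, where $H_0$ commutes with $A$. Then $\bar H=\bar H_0$ and

$$e^{itB}(A+tH)e^{-itB}=A+tH_0+O(t^2)$$

in $L^2$. The commuting operators $A$ and $H_0$ are ordinary random variables, so (10) follows from Lemma 3.3.

Finally, suppose $\mathcal M$ has no minimal projections. The spectral projections of any $A_0\in\mathcal S$ lie in a maximal abelian subalgebra, which is $L^\infty(\Omega)$ for an atomless probability space. Theorem 4.1, applied on this space, gives the required points arbitrarily close to $A_0$. ■

**Note 5.2** The three parts of this Hessian parallel the three sums in [15, Theorem 4.1]. The term in $K$ sees only the projection of $H$ onto the functions of $A$. The integral off the diagonal contains the divided differences. The integral on the diagonal accounts for all perturbations that commute with $A$, and $\varphi''$ plays the role of the vector $b$ of [15].

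## 6 Examples

**Example 6.1** On $\ell_2(I)$, with $I$ uncountable, the familiar convex function $\sum_i\max\{x_i,0\}^2$ has no quadratic expansion anywhere, because every point has a zero coordinate. Thus symmetry cannot be dropped from Theorem 4.1 when $\mathcal H$ is nonseparable. This function is also permutation invariant, so the analogue of the theorem for counting measure on $I$ is false.

**Example 6.2** We show that Theorem 3.4 fails if $X$ is only assumed to have no atoms. Related oscillations of the Wasserstein distance near singular measures are studied in [4].

Let $d=1$ and $s_k=2^{-k^2}$. Let $U_k$ be independent and uniform on $\{0,\dots,k-1\}$, and put

$$X=\sum_{k\ge2}s_kU_k,\qquad f(Z)=\tfrac12\|Z\|^2-\tfrac12W(Z,X)^2.$$

By (T1), $f$ is a supremum of affine functions, so it is convex. If $h$ is Lipschitz, then $\mathrm{id}+th$ is increasing for small $t$, and $W(X+th(X),X)=|t|\,\|h(X)\|$. By approximation, $f|_{\mathcal H_X}$ has a quadratic expansion at $X$ with Hessian zero.

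Let $N$ be a uniform random sign independent of all the $U_k$. Replacing $U_k$ by $U_k+N$ whenever the result lies in $\{0,\dots,k-1\}$ preserves the law of $X$. The exceptional event has probability $1/k$, so

$$W(X+tN,X)^2\le t^2/k\qquad\text{for }t=s_k.$$

For $t=2^{-k}s_k$, on the other hand, $X$ lies uniformly within $o(t)$ of the lattice $s_k\mathbb Z$, while $X+tN$ lies at distance $(1+o(1))t$ from it. Along this sequence $W(X+tN,X)^2/t^2\to1$. Hence $f$ has no quadratic expansion in the direction $N$.

**Example 6.3** Let $d=1$ and $f(X)=\mathbb E\varphi(X)$ with $\varphi(x)=\sqrt{1+x^2}$. Formula (1) holds everywhere with $K=0$. Given $X$, choose $x_0$ in its essential range and $h$ such that

$$\varphi(x_0+h)\ne\varphi(x_0)+\varphi'(x_0)h+\tfrac12\varphi''(x_0)h^2.$$

Take $H=h1_E$, where $\mathbb P(E)$ is small and $X$ is close to $x_0$ on $E$. The remainder is then comparable to $\|H\|^2$. So, as is well known, expansions in the Fréchet sense may fail at every point.

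## 7 The maximum principle

In finite dimensions, Alexandrov's theorem and Jensen's lemma lead to the uniqueness of viscosity solutions [10]. We carry that argument over to the Wasserstein space. In this section $\Omega$ is an uncountable product of unit intervals. Thus for any countable family of random vectors there is a Gaussian vector independent of it.

Equations on $\mathcal P_2(\mathbb R^d)$ can be lifted to $\mathcal H$, following Lions; see [8], [18]. Independent diffusion of the particles then appears through terms such as $\nabla^2u(X)[N,N]$, with $N$ independent of $X$. The Hilbert space maximum principle [16] first fixes the directions to be controlled and then perturbs $X$, which may destroy this independence. Theorem 4.2 allows us to choose the point first and the noise afterwards.

Earlier comparison theorems use metrics weaker than $W$ [5], [11], or singular test functions on a space of processes [22]. Their notions of solution differ from ours, and Theorem 7.2 does not contain them.

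A pair $(p,A)$, with $A$ bounded and self-adjoint, is a **superjet** of $u$ at $X$ if

$$u(X+H)\le u(X)+\langle p,H\rangle+\tfrac12A[H,H]+o(\|H\|^2).$$

We call it an **approximate superjet** if, for every compact $\mathcal C\subset\mathcal H$ and every $\eta>0$, there is a superjet $(p,A')$ *at the same point $X$* with $|(A'-A)[H,H]|\le\eta$ on $\mathcal C$. Subjets and approximate subjets are defined by reversing the displayed inequality.

**Theorem 7.1 (Theorem on Sums)** *Let $u$ and $-v$ be bounded, upper semicontinuous and symmetric on $\mathcal H$. For $\alpha>0$ put*

$$m_\alpha=\sup_{X,Y}\Big\{u(X)-v(Y)-\frac\alpha2W(X,Y)^2\Big\}.$$

*For every $\varepsilon>0$ there are points $X,Y$, an approximate superjet $(p,A)$ of $u$ at $X$, and an approximate subjet $(q,B)$ of $v$ at $Y$, such that*

$$u(X)-v(Y)-\frac\alpha2\|X-Y\|^2>m_\alpha-\varepsilon,$$

$$\|p-\alpha(X-Y)\|<\varepsilon,\qquad\|q-\alpha(X-Y)\|<\varepsilon,$$

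*and, for all $H,H'\in\mathcal H$,*

$$A[H,H]-B[H',H']\le3\alpha\|H-H'\|^2+\varepsilon\big(\|H\|^2+\|H'\|^2\big).\tag{11}$$

**Proof.** Put $\beta=3\alpha$ and

$$u_1(X)=\sup_Z\Big\{u(Z)-\frac\beta2\|Z-X\|^2\Big\},\qquad v_1(Y)=\inf_Z\Big\{v(Z)+\frac\beta2\|Z-Y\|^2\Big\}.$$

These functions are bounded, and they are symmetric by (T1). Both $u_1$ and $-v_1$ become continuous convex functions on adding $\frac\beta2\|\cdot\|^2$. Let

$$w(X,Y)=u_1(X)-v_1(Y)-\frac\beta2\|X-Y\|^2.$$

The least sum of squared lengths of three steps from $Z$ to $Z'$ is $\|Z-Z'\|^2/3$. Together with (T1), this gives $\sup w=m_\alpha$.

The function $w+\frac{3\beta}2(\|X\|^2+\|Y\|^2)$ is continuous, convex and symmetric on $L^2(\Omega;\mathbb R^{2d})$. Apply Theorem 4.2 to it with $M=3\beta$, no linear term, and a small tolerance $\varepsilon'\le\varepsilon$. Let $(X_1,Y_1)$ be the resulting point. Fixing one variable at a time, we see that $u_1$ has a quadratic expansion at $X_1$, with derivatives $(p,A)$, and $v_1$ has one at $Y_1$, with derivatives $(q,B)$. Inequality (11) holds, and both $p$ and $q$ lie within $\sqrt{6\beta\varepsilon'}$ of $\beta(X_1-Y_1)$. Moreover $X_1\in S_{2\beta+\varepsilon'}(u_1+\frac\beta2\|\cdot\|^2)$.

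Let $P$ be an orthogonal projection of finite rank, and write $R=R_{u_1}(X_1;\cdot)$. By Lemma 3.1(i) there is a constant $c$, independent of $P$, such that

$$R(H)\le R(PH)+c\|H\|\,\|H-PH\|.$$

The expansion is uniform on the unit sphere of the range of $P$. Hence, for every $\eta>0$, the operator

$$A'=PAP+\eta I+\frac{c^2}\eta(I-P)$$

gives a superjet $(p,A')$ of $u_1$ at $X_1$. Given a compact set, choose first $\eta$ small and then $P$ so that $I-P$ is sufficiently small on that set. This shows that $(p,A)$ is an approximate superjet of $u_1$ at $X_1$.

If $Z_n$ is a maximizing sequence in the definition of $u_1(X_1)$, then

$$R(H)\ge\langle\beta(Z_n-X_1)-p,H\rangle-\frac\beta2\|H\|^2-o(1)$$

uniformly in $H$. The quadratic upper bound on $R$ forces $Z_n\to X:=X_1+p/\beta$. By upper semicontinuity the supremum is attained at $X$, and therefore

$$u(X+H)-u(X)\le u_1(X_1+H)-u_1(X_1).$$

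Thus $(p,A)$ is an approximate superjet of $u$ at $X$. In the same way, $(q,B)$ is an approximate subjet of $v$ at $Y=Y_1-q/\beta$. Finally,

$$u(X)-v(Y)-\frac\alpha2\|X-Y\|^2\ge w(X_1,Y_1),\qquad\alpha(X-Y)=\frac{\beta(X_1-Y_1)+p+q}3.$$

The remaining assertions follow when $\varepsilon'$ is small enough. ■

We now describe the equations. Let $\Theta$ be a compact metric space. Let

$$\sigma:\Theta\times\mathbb R^d\times\mathcal P_2(\mathbb R^d)\to\mathbb R^{d\times(1+n)}$$

be bounded and continuous, and Lipschitz in its last two arguments, uniformly in the first. For a standard Gaussian vector $N$ in $\mathbb R^n$, put

$$\Sigma_\theta(X,N)=\sigma(\theta,X,\operatorname{law}X)\binom1N,\qquad A_{X,N}(\theta)=A[\Sigma_\theta(X,N),\Sigma_\theta(X,N)].$$

The first column of $\sigma$ is a volatility for noise common to all particles. The other columns are volatilities for individual noise. The vectors $\Sigma_\theta(X,N)$, $\theta\in\Theta$, form a compact subset of $\mathcal H$, and $A_{X,N}\in C(\Theta)$.

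Let $F:\mathcal H\times\mathcal H\times C(\Theta)\to\mathbb R$ satisfy, for some $L$,

$$
\begin{aligned}
F(Y,q,b)-F(X,p,a)\le{}&L(1+\|p\|+\|q\|)\big(\|X-Y\|+\|p-q\|\big)\\
&+L\max_\Theta(a-b)^+.
\end{aligned}\tag{12}
$$

A symmetric upper semicontinuous function $u$ is a **subsolution** of $u+F=0$ if

$$u(X)+F(X,p,A_{X,N})\le0$$

for every superjet $(p,A)$ at every $X$, and every standard Gaussian $N$ independent of $(X,p)$. A **supersolution** is symmetric and lower semicontinuous, and satisfies the opposite inequality for subjets.

To illustrate the definition, let $g$ be bounded, Lipschitz and symmetric, and put $u(X)=\int_0^\infty e^{-s}g(X+\sqrt sN)\,ds$, where $N$ is standard Gaussian in $\mathbb R^d$ and independent of $X$. For every such $N$,

$$u(X)=\int_0^te^{-s}g(X+\sqrt sN)\,ds+e^{-t}u(X+\sqrt tN).$$

Inserting a jet and letting $t\downarrow0$ shows that $u$ solves $u-\frac12\nabla^2u[N,N]=g$ in this sense.

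**Theorem 7.2** *Under the assumptions above, if $u$ is a bounded subsolution and $v$ is a bounded supersolution, then $u\le v$.*

**Proof.** Apply Theorem 7.1 with $\varepsilon=1/\alpha$. The numbers $m_\alpha$ are nonincreasing in $\alpha$ and bounded below by $\sup(u-v)$. Hence

$$\frac\alpha4\|X-Y\|^2\le m_{\alpha/2}-m_\alpha+\frac1\alpha\longrightarrow0\qquad(\alpha\to\infty).$$

Choose $N$ independent of $(X,Y,p,q)$. By (12), $F$ is continuous in its last argument, so the defining inequalities extend to approximate jets. Thus

$$\sup(u-v)-\frac1\alpha\le u(X)-v(Y)\le F(Y,q,B_{Y,N})-F(X,p,A_{X,N}).$$

By (11) and the assumptions on $\sigma$,

$$A_{X,N}-B_{Y,N}\le c\big(\alpha\|X-Y\|^2+1/\alpha\big)\quad\text{on }\Theta,$$

where $c$ does not depend on $\alpha$. Also $\|p-q\|\le2/\alpha$, and $\|p\|$ and $\|q\|$ are at most $\alpha\|X-Y\|+1/\alpha$. The upper bound supplied by (12) therefore tends to zero, and $\sup(u-v)\le0$. ■

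**Note 7.3** Condition (12) allows nonconvex first-order terms of quadratic growth, suprema and infima of second-order terms, and degenerate volatilities. The compactness of $\Theta$ excludes volatilities governed by arbitrary measurable feedback controls. Theorem 7.2 gives uniqueness only; we do not prove a general existence theorem.

Our last example shows that the jets cannot be replaced by differentiable symmetric test functions in this generality, even for first-order equations.

**Example 7.4** Let $d=1$, let $s(X)=\|X-\mathbb EX\|$ and $k=\min\{s,1\}$, and put

$$F(X,p)=2k(X)-\min\big\{\big|\|p\|-1\big|,\,1\big\},\qquad u=1-2k,\qquad v=-k.$$

Suppose a differentiable symmetric function touches $u$ from above at $X$, with gradient $p$. If $0<s(X)<1$, then $\|p\|=2$. If $s(X)>1$, then $p=0$, and the case $s(X)=1$ is impossible. If $s(X)=0$, symmetry makes $p$ a constant random variable, and $p=0$ because $u$ is invariant under adding constants. In every case $u+F=0$.

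A differentiable function can touch $v$ from below only where $s(X)>0$. If $s(X)<1$, then $\|p\|=1$ and $v+F=k\ge0$. If $s(X)\ge1$, then $v+F\ge0$ for every $p$. Nevertheless $u>v$ at the constant random variables.
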